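\documentclass[a4paper,11pt]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}
\newcommand{\Cov}{\mathsf{Cov}}
\newcommand{\mmse}{\mathsf{mmse}}
\newcommand{\cube}{\mathsf{cube}}
\newcommand{\opt}{\mathsf{opt}}
\newcommand{\ratio}{\mathsf{ratio}}
\newcommand{\vol}{\mathsf{vol}}

\title[The matrix mechanism and finite cotype]{The Matrix Mechanism Has a Dimension-Free Competitive Ratio Exactly in Norms of Finite Cotype}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We determine how far the Gaussian matrix mechanism can be from optimal for linear queries when the error is measured in an arbitrary norm. Let $k$ be the largest integer such that $\ell_\infty^k$ embeds in the normed space with distortion $2$, and let $0<\eps\le1$ and $0<\delta\le\eps/8$. On every workload, the best matrix mechanism is within a factor $O(\sqrt{\log(\eps/\delta)\log(k+1)})$ of the optimal worst-case expected error under $(\eps,\delta)$-differential privacy, for datasets of unrestricted size. In every norm this bound is tight up to $O(\sqrt{\log\log(\eps/\delta)})$. For fixed privacy parameters, the matrix mechanism is therefore optimal up to a dimension-free constant on all workloads if and only if the norm has finite cotype. This includes $\ell_1$ and the trace norm, and extends the result of Liu, Upadhyay and Zou (2024) for $\ell_p$ with $p\ge2$. Our lower bound allows biased mechanisms and holds in a box of side $O(1/\eps)$ at every dataset. In it, each private mechanism is matched by one strategy matrix that works for all workloads and all norms at once.
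\end{abstract}

\maketitle

\section{Introduction}

Releasing linear statistics of sensitive data is a basic task in \emph{differential privacy} (DP)~\cite{DMNS06}. A dataset is a histogram $x\in\R^n$, and two datasets are \emph{neighbors} when $\|x-x'\|_1\le1$.

\begin{definition}
A randomized map $\M$ is \emph{$(\eps,\delta)$-DP} on a set of datasets if $\Pr[\M(x)\in S]\le e^\eps\Pr[\M(x')\in S]+\delta$ for all neighbors $x,x'$ in that set and all measurable $S$.
\end{definition}

A \emph{workload} is a matrix $A\in\R^{m\times n}$, and the goal is to approximate $Ax$. The application decides how the error should be measured: in $\ell_1$ if $Ax$ is a distribution, in a Schatten norm if it is a matrix, in $\ell_\infty$ if every answer matters. For a normed space $X=(\R^m,\|\cdot\|)$ we put
\[
\opt_X(A):=\inf_{\M\ (\eps,\delta)\text{-DP}}\ \sup_{x\in\R^n}\E\|\M(x)-Ax\| .
\]

The standard algorithm is the Gaussian \emph{matrix mechanism}~\cite{LMHMR15,NTZ13,ENU20}. It writes $A=LR$, where $R$ is called the strategy matrix, and outputs
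\[
L\bigl(Rx+\sigma_{\eps,\delta}\|R\|_{1\to2}\,g\bigr).
\]
Here $g$ is a standard Gaussian vector, $\|R\|_{1\to2}$ is the largest Euclidean norm of a column of $R$, and $\sigma_{\eps,\delta}$ is the least standard deviation of Gaussian noise that makes one count $(\eps,\delta)$-DP. Optimizing the factorization gives error $\sigma_{\eps,\delta}\gamma_X(A)$, where
\[
\gamma_X(A):=\inf_{LR=A}\ \E\|Lg\|\cdot\|R\|_{1\to2}.
\]
Factorization constants of this kind were studied for vector balancing by Dadush et al.~\cite{DNTT18}. The \emph{competitive ratio} of the matrix mechanism in $X$ is
\[
\ratio_{\eps,\delta}(X):=\sup_{n\ge1}\ \sup_{0\ne A\in\R^{m\times n}}\frac{\sigma_{\eps,\delta}\,\gamma_X(A)}{\opt_X(A)} .
\]

Edmonds, Nikolov and Ullman~\cite{ENU20} showed that, for root mean squared error, the matrix mechanism is optimal up to a factor that depends only on the privacy parameters. Liu, Upadhyay and Zou~\cite{LUZ24}, building on Nikolov and Tang~\cite{NT24}, treated the $\ell_p^p$ metric for $p\ge2$ and obtained the factor $O(\sqrt{\log(1/\delta)\min\{p,\log 2m\}})$. In $\ell_\infty$, on the other hand, Gaussian noise can be beaten by $\sqrt{\log m}$~\cite{SU16,GKM21,DK22}. So the optimality of the matrix mechanism depends on the error metric. We show that it depends on a single parameter of that metric.

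\begin{definition}
The \emph{cube dimension} $\cube(X)$ is the largest $k$ for which there are $v_1,\dots,v_k\in X$ with
$\|a\|_\infty\le\|\sum_i a_iv_i\|\le2\|a\|_\infty$ for all $a\in\R^k$.
\end{definition}

\begin{theorem}[Theorem~\ref{thm:ratio} for fixed privacy parameters]
Fix $0<\eps\le1$ and $0<\delta\le\eps/8$. For every finite-dimensional normed space $X\neq\{0\}$,
\[
\ratio_{\eps,\delta}(X)=\Theta_{\eps,\delta}\Bigl(\sqrt{\log(\cube(X)+1)}\Bigr).
\]
\end{theorem}

In other words, a copy of $\ell_\infty^k$ is the only feature of a norm that lets another mechanism beat the matrix mechanism by more than a constant. For fixed privacy parameters in this range, we obtain the following.

\begin{enumerate}
\item (Vector and matrix norms) For $\ell_p^m$, and for the Schatten-$p$ norm on $m\times m$ matrices, the ratio is $\Theta(\sqrt{\min\{p,\log(m+1)\}})$ for all $1\le p\le\infty$. In particular, the matrix mechanism is optimal up to a constant on every workload in $\ell_1$ and in the trace norm.
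\item (Arbitrary norms) The ratio is never more than $O(\sqrt{\log(m+1)})$. It stays bounded over the finite-dimensional subspaces of a Banach space exactly when that space has finite cotype.
\end{enumerate}

The closest earlier results are those of \cite{ENU20,NT24,LUZ24}. They show that the covariance ellipsoid of the noise must cover a multiple of the sensitivity polytope. Our results differ in two ways.

\begin{enumerate}
\item A bound on the covariance of the noise does not control its size in a general norm. A uniformly random element of $\{\pm\sqrt m\,e_i\}$ has the covariance of $g$, but its $\ell_1$ norm is smaller by a factor of order $\sqrt m$. We know of no earlier dimension-free optimality theorem for all workloads in $\ell_1$ or in the trace norm.
\item The bounds of \cite{ENU20,LUZ24} pass through a reduction to data-independent noise~\cite{BDKT12}, so they concern worst-case large datasets. The bound of \cite{NT24} holds near every dataset, but only for unbiased mechanisms. Discrepancy bounds~\cite{MN12,NTZ13} apply to small datasets, but lose logarithmic factors. Our bound holds near every dataset and for every mechanism.
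\end{enumerate}

Recent work has found sharp bounds for continual counting~\cite{BDL26,HL26} and has proved asymptotic optimality of Gaussian noise among additive noises in mean squared error~\cite{WBP26}. Those results concern particular workloads or norms, and they are complementary to ours.

\subsection{Our Contributions}
We write $a\lesssim b$ if $a\le Cb$ for a universal constant $C$, and $a\asymp b$ if also $b\lesssim a$. Logarithms are natural unless a base is shown. Our main theorem associates one strategy matrix with each private mechanism.

\begin{theorem}[Lower bound in every norm]\label{thm:main}
There is a universal constant $c>0$ with the following property. Let $0\le\eps\le1$ and $0\le\delta\le\frac12$ with $\eps+\delta>0$, and put $b=\max\{1,\lfloor 1/(2\eps+2\delta)\rfloor\}$. Let $x_0\in\R^n$, and let $\M$ be $(\eps,\delta)$-DP on $x_0+\{0,1,\dots,b\}^n$, with any output space.

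Then there are an invertible $R\in\R^{n\times n}$ with $\|R\|_{1\to2}\le1$ and a random dataset $x\in x_0+\{0,b\}^n$ such that, for every $X=(\R^m,\|\cdot\|)$, every nonzero $A\in\R^{m\times n}$ and every post-processing $T$,
\[
\Pr\left[\ \|T(\M(x))-Ax\|\ \ge\ \frac{c\ \E\|AR^{-1}g\|}{(\eps+\delta)\sqrt{\log(k+1)}}\ \right]\ge c .
\]
Here $k\le\min\{\cube(X),\operatorname{rank}A\}$ is the cube dimension of the column space of $A$ with the norm of $X$. In particular,
\[
\opt_X(A)\gtrsim\frac{\gamma_X(A)}{(\eps+\delta)\sqrt{\log(k+1)}} .
\]
\end{theorem}

The matrix $R$ and the law of $x$ do not depend on the workload or the norm. With $x_0=0$, the hard datasets are integer histograms of at most $bn$ individuals, and they are binary when $\eps+\delta>1/4$.

Liu, Upadhyay and Zou~\cite[Section 3]{LUZ24} ask whether the instance-wise bound of \cite{NT24} has an analogue for biased mechanisms. Immediate neighbors of $x_0$ cannot suffice, because the constant mechanism $Ax_0$ is accurate on all of them. Theorem~\ref{thm:main} gives an analogue in which each count moves by $O(1/\eps)$. This order is necessary already for a single count, again because of the constant mechanism.

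The dependence on the norm in Theorem~\ref{thm:main} cannot be improved for any norm.

\begin{theorem}[Competitive ratio]\label{thm:ratio}
Let $0<\eps\le1$, $0<\delta\le\eps/8$ and $\Lambda=\log(\eps/\delta)$. For every finite-dimensional $X\ne\{0\}$, with $k=\cube(X)$,
\[
\sqrt{\frac{\Lambda}{\log\Lambda}\,\log(k+1)}\ \lesssim\ \ratio_{\eps,\delta}(X)\ \lesssim\ \sqrt{\Lambda\,\log(k+1)} .
\]
\end{theorem}

Throughout, $\chi_1,\chi_2,\dots$ are independent uniform signs. A normed space has \emph{cotype} $q\in[2,\infty)$ with constant $C$ if $\sum_i\|v_i\|^q\le C^q\,\E\|\sum_i\chi_iv_i\|^q$ for all finite sequences $(v_i)$.

\begin{corollary}\label{cor:cotype}
Let $\eps,\delta,\Lambda$ be as in Theorem~\ref{thm:ratio}.
\begin{enumerate}
\item If $X$ has cotype $q$ with constant $C$, then $\ratio_{\eps,\delta}(X)\lesssim\sqrt{\Lambda q\log(2C)}$.
\item The ratio is bounded over the finite-dimensional subspaces of a Banach space $E$ if and only if $E$ has finite cotype.
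\item For $\ell_p^m$ and for the Schatten-$p$ norm on $m\times m$ matrices, $1\le p\le\infty$, Theorem~\ref{thm:ratio} holds with $\min\{p,\log(m+1)\}$ in place of $\log(k+1)$.
\end{enumerate}
\end{corollary}

Finally, we return to the factorization norm of \cite{NT24,LUZ24},
\[
\gamma_{(p)}(A):=\inf_{LR=A}\bigl\|(\|l_i\|_2)_{i\le m}\bigr\|_p\,\|R\|_{1\to2},
\]
where $l_i$ are the rows of $L$. The lower bound of \cite{LUZ24} is for $p\ge2$ and the $p$-th moment of the error. We extend it to $p<2$, to the first moment and to boxes.

\begin{corollary}\label{cor:lp}
In the setting of Theorem~\ref{thm:main}, for all $1\le p\le\infty$,
\[
\E\|T(\M(x))-Ax\|_p\gtrsim\gamma_{(p)}(A)/(\eps+\delta).
\]
For fixed $0<\eps\le1$ and $0<\delta\le\frac12$, and for $1\le p\le2$, the optimal expected $\ell_p$ error is $\Theta_{\eps,\delta}(\gamma_{(p)}(A))$. This is $\Theta_{\eps,\delta}(n^{1/p}\log(n+1))$ for $n$ prefix sums and $\Theta_{\eps,\delta}(m^{1/2+1/p})$ for $m$ distinct parity queries.
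\end{corollary}

\medskip\noindent\textit{Organization of the proof.}
Section~\ref{sec:prior} finds a Gaussian prior under which a given private mechanism leaves a constant fraction of the variance in every direction. Section~\ref{sec:norm} turns this into a lower bound in every norm. Section~\ref{sec:mainproof} combines the two steps to prove Theorem~\ref{thm:main}, and Section~\ref{sec:apps} derives the corollaries. Theorem~\ref{thm:ratio} is proved in Appendix~\ref{app:ratio}, and the supporting lemmas in Appendices~\ref{app:prelim} and~\ref{app:missing}.

\section{Lower Bound in Every Norm and its Applications}\label{sec:lower}

For a real random variable $\phi$ and an observation $O$, let $\mmse(\phi\mid O)=\E(\phi-\E[\phi\mid O])^2$. The two halves of the proof meet in the following notion. Appendix~\ref{app:overview} gives an informal overview.

\begin{definition}
Let $g\sim\mathcal N(0,I_n)$ and $0<\rho\le1$. An observation $O$, jointly distributed with $g$, \emph{$\rho$-hides} $g$ if $\mmse(\langle v,g\rangle\mid O)\ge\rho$ for every unit vector $v$. Equivalently, $\Cov(\E[g\mid O])\preceq(1-\rho)I$.
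\end{definition}

\subsection{Every private mechanism hides a Gaussian}\label{sec:prior}

For $u\in\R^n$, let $\xi(u)\in\{0,1\}^n$ have coordinates $\one\{u_j\ge0\}$.

\begin{theorem}\label{thm:prior}
Let $0<\kappa\le1$ and $\rho=(\kappa/800)^2$. Let $\M_0$ be a randomized map on $\{0,1\}^n$ whose output laws on any two neighbors are at total variation distance at most $1-\kappa$. Then there is a positive definite $R$ with $\|R\|_{1\to2}\le1$ such that, for $u=R^{-1}g$, the observation
\begin{equation}\label{eq:obs}
O=\bigl(\M_0(\xi(u)),\ u-\xi(u)\bigr)
\end{equation}
$\rho$-hides $g$.
\end{theorem}

We look for $R^2$ in the compact convex set
\[
\mathcal Q=\{Q=Q^\top:\ Q\succeq\rho I,\ Q_{jj}\le1\text{ for all }j\}.
\]
For $Q\in\mathcal Q$, draw $u\sim\mathcal N(0,Q^{-1})$, form $O$ by \eqref{eq:obs}, and put $F(Q)=\Cov(\E[Qu\mid O])$. Privacy controls the diagonal of this matrix.

\begin{lemma}\label{lem:diag}
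$F(Q)_{jj}\le1-2\rho$ for all $Q\in\mathcal Q$ and all $j$.
\end{lemma}

\begin{proof}
Since $\Cov(Qu)=Q$, we have $F(Q)_{jj}=Q_{jj}-\mmse((Qu)_j\mid O)$. We may therefore assume $Q_{jj}\ge1/2$. Given the other coordinates $u_{-j}$, the law of $u_j$ is $\mathcal N(\mu,1/Q_{jj})$, where $\mu$ is linear in $u_{-j}$, and $(Qu)_j=Q_{jj}(u_j-\mu)$. Hence
\[
\mmse((Qu)_j\mid O)\ge\tfrac14\,\mmse(u_j\mid O,u_{-j}).
\]

Fix $u_{-j}$ and an estimator of $u_j$, and let $e(z)$ be its mean squared error when $u_j=z$. For $z\in[-1,0)$, the values $u_j=z$ and $u_j=z+1$ give the same $u-\xi(u)$ and neighboring values of $\xi(u)$. The two laws of $O$ thus have a common part of mass at least $\kappa$. Since $(y-z)^2+(y-z-1)^2\ge1/2$ for all $y$, we get $e(z)+e(z+1)\ge\kappa/2$.

If $|\mu|\le1$, the conditional density of $u_j$ on $[-1,1]$ is at least $e^{-2}/\sqrt{4\pi}>1/30$, so the conditional risk is at least $\kappa/60$. The variable $\mu$ is a centered Gaussian of variance at most $(Q^{-1})_{jj}\le1/\rho$, so $\Pr[|\mu|\le1]\ge0.6\sqrt\rho$. Altogether, $\mmse((Qu)_j\mid O)\ge\kappa\sqrt\rho/400=2\rho$.
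\end{proof}

\begin{lemma}\label{lem:cont}
$F$ is continuous on $\mathcal Q$.
\end{lemma}

This is proved in Appendix~\ref{app:cont}. A fixed point now turns the bound on the diagonal into a matrix inequality.

\begin{proof}[Proof of Theorem~\ref{thm:prior}]
The map $Q\mapsto\rho I+F(Q)/(1-\rho)$ is continuous. It sends $\mathcal Q$ into itself, because $F(Q)\succeq0$ and $\rho+\frac{1-2\rho}{1-\rho}\le1$. By Brouwer's theorem it has a fixed point $Q$, and there $F(Q)\preceq(1-\rho)Q$. Put $R=Q^{1/2}$, so that $\|R\|_{1\to2}^2=\max_jQ_{jj}\le1$. Then $g=Ru=R^{-1}Qu$ is standard Gaussian, and
\[
\Cov(\E[g\mid O])=R^{-1}F(Q)R^{-1}\preceq(1-\rho)I.\qedhere
\]
\end{proof}

\subsection{A hidden Gaussian is hard to estimate in every norm}\label{sec:norm}

Fix a nonzero linear map $L:\R^n\to X$, and let $k\ge1$ be the cube dimension of its range. We use the notation
\[
\|y\|_L=\|Ly\|,\qquad \ell=\E\|g\|_L,\qquad K=36(k+1)^{32},\qquad\alpha=\frac1{4\log_2K}.
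\]
Note that $1/\alpha\asymp\log(k+1)$.

\begin{theorem}\label{thm:bayes}
There are universal constants $c_1,c_2>0$ such that, if $O$ $\rho$-hides $g$, then
\begin{equation}\label{eq:bayes}
\E\bigl\|g-\E[g\mid O]\bigr\|_L\ge\frac{c_1\rho^4\,\ell}{\sqrt{\log(k+1)}},
\end{equation}
and every $X$-valued estimator $T$ satisfies
\begin{equation}\label{eq:bayesprob}
\Pr\left[\|T(O)-Lg\|>\frac{c_2\rho^4\,\ell}{\sqrt{\log(k+1)}}\right]\ge\frac{\rho^2}{6^4}.
\end{equation}
\end{theorem}

The geometry of the norm enters only through the next lemma. It is a variant of the Alon--Milman theorem~\cite{AM83,Tal95}, and we prove it in Appendix~\ref{app:growth}.

\begin{lemma}\label{lem:growth}
If $N_1,N_2,\dots$ are i.i.d.\ symmetric integrable vectors in $\R^n$, then $\E\|\sum_{i\le K^j}N_i\|_L\ge2^j\,\E\|N_1\|_L$ for every integer $j\ge0$.
\end{lemma}

We also need a matrix Chernoff bound with no dimension factor. For a symmetric matrix $S$, let $\one(S>a)$ be the orthogonal projection onto the eigenvectors with eigenvalue larger than $a$. Other spectral projections are written in the same way.

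\begin{lemma}\label{lem:chernoff}
Let $P_1,\dots,P_s$ be independent random symmetric matrices with $0\preceq P_i\preceq I$ and $\E P_i\preceq tI$, where $0\le t\le1$. Let $S=\sum_iP_i$. For all $a\in\R$ and $\lambda\ge0$,
\[
\E\,\one(S>a)\preceq e^{-2\lambda a}\bigl(1-\sqrt t+\sqrt t\,e^\lambda\bigr)^{2s}I .
\]
\end{lemma}

\begin{proof}
Fix a unit vector $v$, and apply $P_{i_1},\dots,P_{i_h}$ to it in this order. No step increases the Euclidean norm. When an index occurs for the first time, its matrix is independent of the current vector. Since $\E P_i^2\preceq tI$, that step multiplies the expected squared norm by at most $t$. So if the word has $j$ distinct indices,
\[
\bigl(\E\|P_{i_h}\cdots P_{i_1}v\|_2^2\bigr)^{1/2}\le t^{j/2}=\E[\beta_{i_1}\cdots\beta_{i_h}],
\]
where $\beta_1,\dots,\beta_s$ are independent Bernoulli variables with mean $\sqrt t$. Expanding the exponential and using Minkowski's inequality gives
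\[
\bigl(\E\|e^{\lambda S}v\|_2^2\bigr)^{1/2}\le\E e^{\lambda\sum_i\beta_i}=\bigl(1-\sqrt t+\sqrt t\,e^\lambda\bigr)^s .
\]
The claim follows from $\one(S>a)\preceq e^{-2\lambda a}e^{2\lambda S}$.
\end{proof}

Below, $B$ is a standard Brownian motion of any finite dimension with respect to a filtration $(\mathcal F_\tau)_{0\le\tau\le1}$. Integrands are progressively measurable matrices with $n$ rows. We call an integrand $H$ \emph{$t$-thin} if $H_\tau H_\tau^\top\preceq I$ and $\E H_\tau H_\tau^\top\preceq tI$ for all $\tau$. The following lemma is the core of the proof.

\begin{lemma}\label{lem:thin}
If $H$ is $t$-thin and $0<t\le1$, then $\E\|\int_0^1H\,dB\|_L\le8t^\alpha\ell$.
\end{lemma}

\begin{proof}
Scale $L$ so that $\ell=1$. Let $\eta(t)$ be the supremum of the left side over all $t$-thin integrands, on all filtered spaces. The comparison inequality (Lemma~\ref{lem:compare}) gives $\eta(t)\le1$. The It\^o isometry gives $\eta(t)\le C_L\sqrt{nt}$ with $C_L$ depending only on $L$. Hence
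\[
M:=\sup_{0<t\le1}t^{-\alpha}\eta(t)<\infty .
\]
Fix $t$ and put $z=t^\alpha$. If $z>1/8$, then $\eta(t)/z\le8$. Assume now that $z\le1/8$, and let $H$ be $t$-thin.

Let $s=K^j$ be the largest power of $K$ with $s\le t^{-1/4}$. Then $2^j\ge1/(2z)$. Take $s$ independent copies $(H^i,B^i)$, and independent signs $\chi_i$ known at time $0$. Put
\[
\mathbf H=[\chi_1H^1,\dots,\chi_sH^s],\qquad\mathbf B=(B^1,\dots,B^s),\qquad S_\tau=\mathbf H_\tau\mathbf H_\tau^\top=\sum_iH^i_\tau H_\tau^{i\top}.
\]
By Lemma~\ref{lem:growth},
\begin{equation}\label{eq:grow}
\E\Bigl\|\int_0^1\mathbf H\,d\mathbf B\Bigr\|_L\ge\frac1{2z}\,\E\Bigl\|\int_0^1H\,dB\Bigr\|_L .
\end{equation}

To bound the left side from above, let $a\ge4$ and apply Lemma~\ref{lem:chernoff} with $e^\lambda=at^{-1/4}$:
\[
\E\,\one(S_\tau>a)\preceq a^{-2a}t^{a/2}e^{2a}I\preceq t^{a/2}I .
\]
Write $\mathbf H$ as the finite sum $\sum_{h\ge0}\Pi^h\mathbf H$, where $\Pi^0_\tau=\one(S_\tau\le4)$ and $\Pi^h_\tau=\one(4^h<S_\tau\le4^{h+1})$ for $h\ge1$. We have $\Pi^hS\,\Pi^h\preceq4^{h+1}\Pi^h$. So the term $h=0$ contributes at most $2$, by Lemma~\ref{lem:compare}. For $h\ge1$, the integrand $2^{-(h+1)}\Pi^h\mathbf H$ is $t^{4^h/2}$-thin. Therefore
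\[
\E\Bigl\|\int_0^1\mathbf H\,d\mathbf B\Bigr\|_L\le2+M\sum_{h\ge1}2^{h+1}z^{4^h/2}\le2+\frac M8 .
\]
With \eqref{eq:grow}, this gives $\eta(t)/z\le4+M/4$. We have shown that $M\le\max\{8,4+M/4\}$, and so $M\le8$.
\end{proof}

The last ingredient connects an arbitrary observation with stochastic integrals. It follows from the coupling of Hua, Song and Tudose~\cite[Proposition 3.3]{HST26} and Caffarelli's contraction theorem. Appendix~\ref{app:coupling} contains a proof.

\begin{lemma}\label{lem:coupling}
Suppose that $O$ $\rho$-hides $g$, takes finitely many values, and satisfies $\Pr[O=i\mid g]\ge\beta$ for all values $i$ and some $\beta>0$. On some filtered space there are an $\mathcal F_0$-measurable $Y$ with the law of $\E[g\mid O]$ and a symmetric $n\times n$ integrand $\Gamma$ such that
\[
Y+\int_0^1\Gamma\,dB\sim\mathcal N(0,I),\qquad0\preceq\Gamma_\tau\preceq I,\qquad\E\Gamma_\tau\succeq\rho I\quad\text{for all }\tau .
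\]
\end{lemma}

The lemma preserves the law of the posterior mean, but not its joint law with $g$. We therefore use it only to bound sums of independent copies of the posterior mean.

\begin{proof}[Proof of Theorem~\ref{thm:bayes}]
We prove \eqref{eq:bayes} here and deduce \eqref{eq:bayesprob} in Appendix~\ref{app:prob}.

We may assume the hypotheses of Lemma~\ref{lem:coupling}. Indeed, replace $O$ by the cell that contains $\E[g\mid O]$ in a finite partition of $\R^n$, and then with a small probability replace this cell by a uniformly random one. The new observation still $\rho$-hides $g$. Its posterior mean tends to $\E[g\mid O]$ in $L_1$ when the probability tends to $0$ and then the partition is refined.

Put
\[
a=\rho/4,\qquad r=\bigl\lceil4\alpha^{-1}\rho^{-2}\log(384/\rho)\bigr\rceil .
\]
Take $r$ independent copies $(Y^i,\Gamma^i,B^i)$ of the objects in Lemma~\ref{lem:coupling}, and define
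\[
\bar Y=\frac1{\sqrt r}\sum_iY^i,\qquad W=\frac1{\sqrt r}\sum_i\int_0^1\Gamma^i\,dB^i,\qquad D_\tau=\frac1r\sum_i\Gamma^i_\tau,\qquad\Pi_\tau=\one(D_\tau<a).
\]
Then $\bar Y+W$ is standard Gaussian.

Apply Lemma~\ref{lem:chernoff} to $P_i=I-\Gamma^i_\tau$, with $t=1-\rho$, threshold $r(1-a)$ and $\lambda=\rho$. We have $\sqrt t\le1-\rho/2$, and Hoeffding's lemma gives $1-\sqrt t+\sqrt t e^\lambda\le e^{\lambda\sqrt t+\lambda^2/8}$. It follows that $\E\Pi_\tau\preceq e^{-r\rho^2/4}I$. Let $N=\int_0^1\Pi\,dB'$ for a further independent Brownian motion $B'$. By Lemma~\ref{lem:thin},
\[
\E\|N\|_L\le8e^{-\alpha r\rho^2/4}\ell\le a\ell/12 .
\]

The combined integrand $H$ of $W+aN$ satisfies
\[
H_\tau H_\tau^\top=\frac1r\sum_i(\Gamma^i_\tau)^2+a^2\Pi_\tau\succeq D_\tau^2+a^2\Pi_\tau\succeq a^2I .
\]
Let $g',g''$ be standard Gaussian vectors independent of everything else. For every fixed $y\in\R^n$, Lemma~\ref{lem:compare} gives
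\begin{equation}\label{eq:absorb}
\E\|y+\bar Y+ag'\|_L\le\E\|y+\bar Y+W+aN\|_L\le\E\|y+g'\|_L+\frac{a^2\ell}{12}.
\end{equation}
Let $\bar Y'$ be an independent copy of $\bar Y$. We use Jensen's inequality and then \eqref{eq:absorb} twice:
\begin{align*}
\E\|\bar Y+\bar Y'\|_L&\le\E\|\bar Y+\bar Y'+ag'\|_L\le\E\|\bar Y+g'\|_L+\frac{a^2\ell}{12}\\
&=\E\bigl\|\sqrt{1-a^2}\,g''+\bar Y+ag'\bigr\|_L+\frac{a^2\ell}{12}\\
&\le\Bigl(\sqrt{2-a^2}+\frac{a^2}6\Bigr)\ell\le\Bigl(\sqrt2-\frac{a^2}6\Bigr)\ell .
\end{align*}

Finally, take $2r$ independent copies $(g^i,O^i)$ of the original pair. The vector $r^{-1/2}\sum_ig^i$ has the law of $\sqrt2\,g$, and $r^{-1/2}\sum_i\E[g^i\mid O^i]$ has the law of $\bar Y+\bar Y'$. By the triangle inequality,
\[
\sqrt2\,\ell\le2\sqrt r\ \E\bigl\|g-\E[g\mid O]\bigr\|_L+\Bigl(\sqrt2-\frac{a^2}6\Bigr)\ell .
\]
Thus $\E\|g-\E[g\mid O]\|_L\ge a^2\ell/(12\sqrt r)$. Since $r\lesssim\rho^{-4}\log(k+1)$, this proves \eqref{eq:bayes}.
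\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{sec:mainproof}

The output laws of $\M$ on neighbors are at total variation distance at most $1-e^{-\eps}(1-\delta)\le\min\{\eps+\delta,\,5/6\}$. If $b>1$, then $b(\eps+\delta)\le1/2$. So in all cases $\M_0(\xi):=\M(x_0+b\xi)$ satisfies the hypothesis of Theorem~\ref{thm:prior} with $\kappa=1/6$. Let $R$, $u$ and $O$ be given by that theorem, and put $x=x_0+b\,\xi(u)$. These objects do not involve $A$, $X$ or $T$, and $\rho$ is a universal constant.

Given $A$, $X$ and $T$, let $L=AR^{-1}$, so that $Lg=Au$. Any independent randomness used by $T$ can be added to $O$, which still $\rho$-hides $g$. The estimator
\[
T'(O)=b^{-1}\bigl(T(\M(x))-Ax_0\bigr)+A\bigl(u-\xi(u)\bigr)
\]
satisfies
\begin{equation}\label{eq:transfer}
T(\M(x))-Ax=b\,\bigl(T'(O)-Lg\bigr).
\end{equation}
The first claim follows from \eqref{eq:bayesprob} and $b\ge1/(4\eps+4\delta)$. The second follows because $\E\|AR^{-1}g\|\ge\gamma_X(A)$. \qed

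\subsection{Applications: cotype, Schatten norms and \texorpdfstring{$\ell_p$}{lp} error}\label{sec:apps}

\begin{proof}[Proof of Corollary~\ref{cor:cotype}]
The cotype inequality, applied to the vectors that define $k=\cube(X)$, gives $k\le(2C)^q$. With Theorem~\ref{thm:ratio}, this proves (1) and one direction of (2). If $E$ has no finite cotype, the Maurey--Pisier theorem gives subspaces of unbounded cube dimension, and the lower bound in Theorem~\ref{thm:ratio} proves the other direction.

The spaces in (3) have cotype $\max\{p,2\}$ with a universal constant when $p<\infty$~\cite{TJ74}, and they have dimension at most $m^2$. Thus $\log(k+1)\lesssim\min\{p,\log(m+1)\}$. Coordinate vectors, or diagonal matrix units, show that $k\ge\lfloor\min\{m,2^p\}\rfloor$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:lp}]
For $\ell_p$ we can argue one coordinate at a time. Keep the notation of Section~\ref{sec:mainproof}, and let $Z=L(g-\E[g\mid O])$. We have $\E Z_i^2\ge\rho\|l_i\|_2^2$ and $\E Z_i^4\lesssim\|l_i\|_2^4$, so H\"older's inequality gives $\E|Z_i|\gtrsim\|l_i\|_2$. By the triangle inequality and Jensen's inequality,
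\[
2\,\E\|T'(O)-Lg\|_p\ge\E\|Z\|_p\ge\bigl\|(\E|Z_i|)_i\bigr\|_p\gtrsim\gamma_{(p)}(A).
\]
With \eqref{eq:transfer}, this is the lower bound. For $p\le2$ we have $\E\|Lg\|_p^p\le\sum_i\|l_i\|_2^p$ for every $L$, so the matrix mechanism has error at most $\sigma_{\eps,\delta}\gamma_{(p)}(A)$.

In any factorization, at least half of the rows satisfy $\|l_i\|_2^p\le\frac2m\sum_j\|l_j\|_2^p$. Writing $A_J$ for the submatrix with rows in $J$, we get
\[
(m/2)^{1/p}\min_{|J|\ge m/2}\gamma_{(\infty)}(A_J)\le\gamma_{(p)}(A)\le m^{1/p}\gamma_{(\infty)}(A).
\]
The prefix matrix of order $n$ has $\gamma_{(\infty)}\asymp\log(n+1)$~\cite{MNT20}, and its submatrix $A_J$ contains the prefix matrix of order $|J|$. For parities, $A_J$ has orthogonal $\pm1$ rows. Its trace norm is $|J|\sqrt n$, and is at most $\sqrt{|J|n}\,\gamma_{(\infty)}(A_J)$. Together with the factorization $L=I$, this gives $\gamma_{(\infty)}(A_J)=\sqrt{|J|}$. The two rates follow.
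\end{proof}

\section{Discussion and Limitations}

Theorem~\ref{thm:ratio} determines the dependence of the competitive ratio on the norm. It leaves a factor $\sqrt{\log\log(\eps/\delta)}$ in the joint dependence on the norm and the privacy parameters, and we do not know which side is tight. The universal constants are far from optimized.

The ratio is a worst case over workloads. When the norm contains large cubes, the matrix mechanism can still be optimal for a particular workload. Prefix sums in $\ell_\infty$ are an example at fixed privacy parameters~\cite{BDL26}, and there Theorem~\ref{thm:main} loses a factor $\sqrt{\log n}$.

Our hard datasets have up to $bn$ individuals. We make no claim about much smaller datasets, where nonlinear post-processing is known to help~\cite{NTZ13}. The matrix $R$ in Theorem~\ref{thm:main} comes from a fixed point theorem, and we give no efficient way to compute it from $\M$.

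\begin{thebibliography}{LMHMR15}

\bibitem[AM83]{AM83} N.~Alon and V.~D. Milman. Embedding of $\ell_\infty^k$ in finite dimensional Banach spaces. \emph{Israel J. Math.}, 45, 1983.

\bibitem[BDKT12]{BDKT12} A.~Bhaskara, D.~Dadush, R.~Krishnaswamy, and K.~Talwar. Unconditional differentially private mechanisms for linear queries. \emph{STOC}, 2012.

\bibitem[BDL26]{BDL26} K.~Bairaktari, M.~E. Dahl, and K.~G. Larsen. The binary tree mechanism is optimal for differentially private continual counting. arXiv:2607.00876, 2026.

\bibitem[BW18]{BW18} B.~Balle and Y.-X. Wang. Improving the Gaussian mechanism for differential privacy: analytical calibration and optimal denoising. \emph{ICML}, 2018.

\bibitem[Caf00]{Caf00} L.~A. Caffarelli. Monotonicity properties of optimal transportation and the FKG and related inequalities. \emph{Comm. Math. Phys.}, 214, 2000.

\bibitem[DK22]{DK22} Y.~Dagan and G.~Kur. A bounded-noise mechanism for differential privacy. \emph{COLT}, 2022.

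\bibitem[DMNS06]{DMNS06} C.~Dwork, F.~McSherry, K.~Nissim, and A.~Smith. Calibrating noise to sensitivity in private data analysis. \emph{TCC}, 2006.

\bibitem[DNTT18]{DNTT18} D.~Dadush, A.~Nikolov, K.~Talwar, and N.~Tomczak-Jaegermann. Balancing vectors in any norm. \emph{FOCS}, 2018.

\bibitem[ENU20]{ENU20} A.~Edmonds, A.~Nikolov, and J.~Ullman. The power of factorization mechanisms in local and central differential privacy. \emph{STOC}, 2020.

\bibitem[GKM21]{GKM21} B.~Ghazi, R.~Kumar, and P.~Manurangsi. On avoiding the union bound when answering multiple differentially private queries. \emph{COLT}, 2021.

\bibitem[GL95]{GL95} R.~D. Gill and B.~Y. Levit. Applications of the van Trees inequality: a Bayesian Cram\'er--Rao bound. \emph{Bernoulli}, 1, 1995.

\bibitem[Haj85]{Haj85} B.~Hajek. Mean stochastic comparison of diffusions. \emph{Z. Wahrsch. Verw. Gebiete}, 68, 1985.

\bibitem[HL26]{HL26} C.~Harrison and E.~Leeman. Tight lower bounds for differentially private continual counting. arXiv:2609.17650, 2026.

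\bibitem[HST26]{HST26} D.~Hua, A.~Song, and S.~Tudose. On Talagrand's convexity conjecture. arXiv:2605.10908, 2026.

\bibitem[HT10]{HT10} M.~Hardt and K.~Talwar. On the geometry of differential privacy. \emph{STOC}, 2010.

\bibitem[Jam64]{Jam64} R.~C. James. Uniformly non-square Banach spaces. \emph{Ann. of Math.}, 80, 1964.

\bibitem[LMHMR15]{LMHMR15} C.~Li, G.~Miklau, M.~Hay, A.~McGregor, and V.~Rastogi. The matrix mechanism: optimizing linear counting queries under differential privacy. \emph{VLDB J.}, 24, 2015.

\bibitem[LT91]{LT91} M.~Ledoux and M.~Talagrand. \emph{Probability in Banach Spaces}. Springer, 1991.

\bibitem[LUZ24]{LUZ24} J.~Liu, J.~Upadhyay, and Z.~Zou. Optimality of matrix mechanism on $\ell_p^p$-metric. arXiv:2406.02140, 2024.

\bibitem[MN12]{MN12} S.~Muthukrishnan and A.~Nikolov. Optimal private halfspace counting via discrepancy. \emph{STOC}, 2012.

\bibitem[MNT20]{MNT20} J.~Matou\v{s}ek, A.~Nikolov, and K.~Talwar. Factorization norms and hereditary discrepancy. \emph{Int. Math. Res. Not.}, 2020.

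\bibitem[MP76]{MP76} B.~Maurey and G.~Pisier. S\'eries de variables al\'eatoires vectorielles ind\'ependantes et propri\'et\'es g\'eom\'etriques des espaces de Banach. \emph{Studia Math.}, 58, 1976.

\bibitem[NT24]{NT24} A.~Nikolov and H.~Tang. General Gaussian noise mechanisms and their optimality for unbiased mean estimation. \emph{ITCS}, 2024. arXiv:2301.13850.

\bibitem[NTZ13]{NTZ13} A.~Nikolov, K.~Talwar, and L.~Zhang. The geometry of differential privacy: the sparse and approximate cases. \emph{STOC}, 2013.

\bibitem[SU16]{SU16} T.~Steinke and J.~Ullman. Between pure and approximate differential privacy. \emph{J. Privacy and Confidentiality}, 7, 2016.

\bibitem[Tal95]{Tal95} M.~Talagrand. Embedding of $\ell_k^\infty$ and a theorem of Alon and Milman. In \emph{Geometric Aspects of Functional Analysis}, Birkh\"auser, 1995.

\bibitem[TJ74]{TJ74} N.~Tomczak-Jaegermann. The moduli of smoothness and convexity and the Rademacher averages of the trace classes $S_p$ $(1\le p<\infty)$. \emph{Studia Math.}, 50, 1974.

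\bibitem[WBP26]{WBP26} Y.~Wei, A.~Bienstock, and A.~Polychroniadou. Asymptotic optimality of the high-dimensional Gaussian mechanism and improved low-dimensional mechanisms for differential privacy. arXiv:2606.08681, 2026.

\end{thebibliography}

\appendix

\section{Preliminaries}\label{app:prelim}

We use the following published results. The first three can be found in \cite{LT91}.

\begin{itemize}
\item \emph{Khintchine's inequality.} $\|a\|_2\le2\,\E|\sum_i\chi_ia_i|$ for every real vector $a$.
\item \emph{Contraction principle.} $\E\sup_{a\in U}\sum_i\chi_i|a_i|\le\E\sup_{a\in U}\sum_i\chi_ia_i$ for every bounded set $U$ of real vectors.
\item \emph{Sudakov's inequality.} If $y_1,\dots,y_s$ are at pairwise Euclidean distance at least $a$, then $\E\max_i\langle y_i,g\rangle\gtrsim a\sqrt{\log s}$.
\item \emph{Maurey--Pisier theorem}~\cite{MP76}. A Banach space with no finite cotype contains $\ell_\infty^k$ with distortion at most $2$ for every $k$.
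\item \emph{Caffarelli's theorem}~\cite{Caf00}. A probability measure with a log-concave density with respect to $\mathcal N(0,I)$ is the law of $\nabla\varphi(g)$ for a convex function $\varphi$ with $1$-Lipschitz gradient.
\end{itemize}

The next comparison is classical (cf.~\cite{Haj85}).

\begin{lemma}\label{lem:compare}
Let $H$ be a bounded integrand, let $Y$ be bounded and $\mathcal F_0$-measurable, let $g$ be independent of $Y$, and let $a>0$. If $H_\tau H_\tau^\top\preceq a^2I$ for all $\tau$, then
\[
\E\Bigl\|Y+\int_0^1H\,dB\Bigr\|_L\le\E\|Y+ag\|_L .
\]
If $H_\tau H_\tau^\top\succeq a^2I$ for all $\tau$, then the reverse inequality holds.
\end{lemma}

\begin{proof}
Let $\Phi(\tau,y)=\E\|y+a\sqrt{1-\tau}\,g\|_L$. This function is convex and Lipschitz in $y$. For $\tau<1$ it is smooth and satisfies $\partial_\tau\Phi=-\frac{a^2}2\Delta\Phi$. With $Z_\tau=Y+\int_0^\tau H\,dB$, It\^o's formula gives, for $s<1$,
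\[
\E\Phi(s,Z_s)-\E\Phi(0,Y)=\frac12\,\E\int_0^s\operatorname{tr}\bigl[(H_\tau H_\tau^\top-a^2I)\nabla^2\Phi(\tau,Z_\tau)\bigr]d\tau .
\]
Since $\nabla^2\Phi\succeq0$, the right side has the required sign. Let $s\to1$.
\end{proof}

\section{Overview and Comparison of Techniques}\label{app:overview}

\subsection{Choosing the prior}
The proofs in \cite{ENU20,NT24,LUZ24} read a factorization off the covariance of the noise. This needs one input at which the variance is large in every direction, which is why they work with data-independent or unbiased noise. We read the factorization off a prior instead.

As in the van Trees inequality~\cite{GL95}, the useful statistic is $Qu$, the score of the prior up to sign. Its $j$-th coordinate is independent of the other coordinates of $u$, so a two-point test on the $j$-th count applies to it. The van Trees inequality itself is unavailable, since approximate privacy gives no bound on Fisher information. The fixed point takes its place. It adapts the prior to the mechanism, so that $n$ scalar bounds imply a bound in all directions.

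\subsection{Passing to a general norm}
The averaged vector $W$ in Section~\ref{sec:norm} diffuses at a constant rate outside a random subspace. The expected projection onto that subspace is exponentially small in the number $r$ of copies. Lemma~\ref{lem:thin} shows that filling in the missing directions is cheap once $r$ exceeds a multiple of $\log(k+1)$. The triangle inequality over the copies then costs $\sqrt r$.

The idea behind Lemma~\ref{lem:thin} is that independent copies of a thin martingale move in nearly orthogonal subspaces. Their signed sums are therefore not much larger than one Gaussian vector. If each copy were also about as large as that Gaussian vector, the copies would produce a large cube.

\section{Proof of Theorem~\ref{thm:ratio}}\label{app:ratio}

\subsection{The upper bound}
Note that $\Lambda\ge\log8>2$. We first check that
\begin{equation}\label{eq:sigma}
\sigma_{\eps,\delta}\asymp\sqrt\Lambda/\eps .
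\end{equation}
Gaussian noise of standard deviation $\sigma$ makes a count $(\eps,\delta)$-DP exactly when $\E(1-e^{\eps-Z})_+\le\delta$, where $Z=\zeta/\sigma+1/(2\sigma^2)$ and $\zeta\sim\mathcal N(0,1)$~\cite{BW18}. For $\sigma=\sqrt{8\Lambda}/\eps$, this expectation is at most
\[
\E(\zeta/\sigma-\eps/2)_+\le\sigma^{-1}e^{-\eps^2\sigma^2/8}\le\eps e^{-\Lambda}=\delta .
\]
For every $\sigma$, the expectation is at least $\frac\eps2\Pr[\zeta\ge2\eps\sigma]$. Privacy thus forces $\Pr[\zeta\ge2\eps\sigma]\le2e^{-\Lambda}\le1/4$, and hence $\eps\sigma\gtrsim\sqrt\Lambda$. This proves \eqref{eq:sigma}. The upper bound on the ratio now follows from Theorem~\ref{thm:main}.

\subsection{The lower bound}
Let $d$ be the power of two in $[\Lambda^2,2\Lambda^2)$.

Suppose first that $k<d$. Let $A$ have a single column, of norm one. Then $\gamma_X(A)\ge\sqrt{2/\pi}$, while Laplace noise gives $\opt_X(A)\le1/\eps$. So the ratio is $\gtrsim\sqrt\Lambda$. This suffices, because $\log(k+1)\lesssim\log\Lambda$.

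Suppose now that $k\ge d$, and put $n=d\lfloor k/d\rfloor\ge k/2$. Let $U$ be a $d\times d$ Hadamard matrix with entries $\pm1$, and let $A_0$ be the $n\times n$ block diagonal matrix with blocks $U$. Choose a linear map $J:\R^n\to X$ with $\|y\|_\infty\le\|Jy\|\le2\|y\|_\infty$, and put $A=JA_0$. By \eqref{eq:sigma}, it is enough to prove the two lemmas below.

\begin{lemma}
$\gamma_X(A)\gtrsim\sqrt{d\log(k+1)}$.
\end{lemma}

\begin{proof}
Let $A=LR$ with $\|R\|_{1\to2}=1$. Composing $L$ with the orthogonal projection onto the range of $R$ preserves $LR$ and does not increase $\E\|Lg\|$. We may therefore assume that $L=JL_0$ and $A_0=L_0R$.

Put $W=RA_0^\top/d$. Then $L_0W=I$ and $\|W\|_F^2=\|R\|_F^2/d\le n/d$. So at least $n/2$ columns $w_i$ of $W$ satisfy $\|w_i\|_2^2\le2/d$. The rows $l_j$ of $L_0$ satisfy $\langle l_j,w_i\rangle=\one\{i=j\}$. Hence the rows with those indices, together with $0$, are at pairwise distance at least $\sqrt{d/2}$. Sudakov's inequality gives
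\[
\E\|Lg\|\ge\E\|L_0g\|_\infty\gtrsim\sqrt{d\log(1+n/2)}.\qedhere
\]
\end{proof}

\begin{lemma}
$\opt_X(A)\lesssim\sqrt{d\log\Lambda}/\eps$.
\end{lemma}

\begin{proof}
We use a flattened and truncated form of $K$-norm noise~\cite{HT10} in each block. Let $V_0$ be the $\ell_1$ ball of radius $2d/\eps$ in $\R^d$, and let
\[
V=\bigl\{w\in V_0:\ \|Uw\|_\infty\le8\sqrt{d\log(2d)}/\eps\bigr\}.
\]
A uniform point $w$ of $V_0$ has $\E w_i^2\le8/\eps^2$. Its signs are uniform and independent of its magnitudes. Therefore
\[
\E\|Uw\|_\infty\le\sqrt{2\log(2d)}\ \E\|w\|_2\le4\sqrt{d\log(2d)}/\eps,
\]
and Markov's inequality gives $\vol(V)\ge\vol(V_0)/2$.

Put $\theta=(\delta/(8\eps))^2$ and $r=\eps^{-1}\log(1/\theta)\le4\Lambda/\eps$. Let $\operatorname{dist}$ denote $\ell_1$ distance, and consider the density
\[
f(w)=\frac1Z\bigl(e^{-\eps\operatorname{dist}(w,V)}-\theta\bigr)_+ .
\]
The normalizing constant satisfies $Z\ge\vol(V)/2$. The support of $f$ lies in the $\ell_1$ ball of radius $2d/\eps+r$, so its volume is at most $e^{\eps r/2}\vol(V_0)\le2\theta^{-1/2}\vol(V)$.

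Let $\|y\|_1=s\le1$. Since $\operatorname{dist}(\cdot,V)$ is $1$-Lipschitz, on the support of $f$ we have
\[
f(w)-e^{\eps s}f(w+y)\le\frac{(e^{\eps s}-1)\theta}Z\le\frac{2\eps s\theta}Z .
\]
It follows that $\int(f(w)-e^{\eps s}f(w+y))_+\,dw\le8\eps s\sqrt\theta=s\delta$. Thus adding noise with density $f$ protects a shift of $\ell_1$ length $s$ with parameters $(s\eps,s\delta)$.

Let $z\in\R^n$ consist of independent blocks with density $f$, and output $A(x+z)$. For neighboring datasets, the lengths of the shifts in the blocks sum to at most $1$. So the mechanism is $(\eps,\delta)$-DP by basic composition. Its error is always at most
\[
2\|A_0z\|_\infty\le16\sqrt{d\log(2d)}/\eps+2r\lesssim\sqrt{d\log\Lambda}/\eps.\qedhere
\]
\end{proof}

\section{Missing Proofs from Section~\ref{sec:lower}}\label{app:missing}

We write $[y]_\omega$ for the real number $y$ clipped to $[-\omega,\omega]$. Clipping is $1$-Lipschitz, and $|y-[y]_\omega|\le y^2/(4\omega)$.

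\subsection{Proof of Lemma~\ref{lem:cont}}\label{app:cont}

We have $F(Q)=Q-Q\,\Cov(u-\E[u\mid O])\,Q$. By polarization, it suffices to show that $\mmse(\phi\mid O)$ is continuous in $Q$ for $\phi=\langle v,u\rangle$ with $v$ fixed. For the clipped variable,
\[
\mmse([\phi]_\omega\mid O)=\inf_{|h|\le\omega}\E\bigl([\phi]_\omega-h(O)\bigr)^2 .
\]
The conditional law of $O$ given $u$ does not depend on $Q$. When $Q$ varies, each expectation on the right therefore changes by at most $4\omega^2$ times the total variation distance between the two laws of $u$. So the infimum is continuous in $Q$.

The square roots of $\mmse(\phi\mid O)$ and $\mmse([\phi]_\omega\mid O)$ differ by at most $\|\phi-[\phi]_\omega\|_{L_2}\le\|v\|_2^2/(\rho\omega)$. This tends to $0$ uniformly on $\mathcal Q$ as $\omega\to\infty$. \qed

\subsection{Proof of Lemma~\ref{lem:growth}}\label{app:growth}

It suffices to show that all $y_1,\dots,y_K$ in the range of $L$ satisfy
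\begin{equation}\label{eq:double}
\E\Bigl\|\sum_{i\le K}\chi_iy_i\Bigr\|\ge\frac2K\sum_{i\le K}\|y_i\| .
\end{equation}
Indeed, by symmetry \eqref{eq:double} gives the case $j=1$, and the general case follows by applying it to sums over blocks. We use random selection as in \cite{Tal95}, followed by the blocking argument of James~\cite{Jam64}.

Suppose that \eqref{eq:double} fails, and scale so that its left side is $1$. Then $\|y_i\|\le1$ for all $i$ by Jensen's inequality, and the average norm exceeds $1/2$. So at least $K/3$ of the vectors have norm at least $1/4$. We call these vectors long.

Let $\beta_i$ be independent Bernoulli variables with mean $K^{-1/2}$, and let $f$ range over the dual unit ball. Khintchine's inequality gives $\sum_i|f(y_i)|\le2\sqrt K$. By symmetrization and the contraction principle,
\[
\E\sup_f\sum_i\beta_i|f(y_i)|\le2+2\,\E\sup_f\sum_i\chi_i\beta_i|f(y_i)|\le2+2\,\E\Bigl\|\sum_i\chi_i\beta_iy_i\Bigr\|\le4 .
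\]
So the supremum on the left is at most $8$ with probability at least $1/2$. By Chebyshev's inequality, with probability greater than $1/2$ at least $\sqrt K/6=(k+1)^{16}$ long vectors have $\beta_i=1$. Fix an outcome with both properties.

Call $z_1,\dots,z_s$ an \emph{$(s,D)$-system} if $\|z_i\|\ge1$ for all $i$ and $\|\sum_ia_iz_i\|\le D\|a\|_\infty$ for all $a$. The selected long vectors, multiplied by $4$, contain a $((k+1)^{16},32)$-system.

Every $(s^2,D)$-system yields an $(s,\sqrt D)$-system. To see this, split it into $s$ blocks of size $s$. If no block is an $(s,\sqrt D)$-system, then each block has a combination with coefficients in $[-1,1]$ and norm larger than $\sqrt D$. These $s$ combinations, divided by $\sqrt D$, form an $(s,\sqrt D)$-system.

Four applications give a $(k+1,D)$-system with $D=32^{1/16}<4/3$. If $\|a\|_\infty=|a_j|=1$, then
\[
\frac43\ge\Bigl\|\sum_ia_iz_i\Bigr\|\ge2\|z_j\|-\Bigl\|a_jz_j-\sum_{i\ne j}a_iz_i\Bigr\|\ge\frac23 .
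\]
The vectors $\frac32z_i$ show that the range of $L$ has cube dimension at least $k+1$. This is a contradiction. \qed

\subsection{Proof of Lemma~\ref{lem:coupling}}\label{app:coupling}

The construction follows \cite[Sections 2 and 4]{HST26}. Let $O$ take values in $\{1,\dots,s\}$, and put
\[
\pi_i(g)=\Pr[O=i\mid g],\qquad p_i=\Pr[O=i],\qquad y_i=\E[g\mid O=i].
\]
For affine functions $f_1=0,f_2,\dots,f_s$ on $\R^n$, let $\psi_i=e^{f_i}/\sum_je^{f_j}$. We minimize the logistic loss $-\sum_i\E[\pi_i(g)\log\psi_i(g)]$ over $f_2,\dots,f_s$. Since $-\log\psi_i\ge\max_jf_j-f_i\ge0$, the loss is at least
\[
\beta\,\E\bigl[\max_jf_j(g)-\min_jf_j(g)\bigr]\ge\beta\max_j\E|f_j(g)| .
\]
It is therefore coercive and has a minimizer. The first-order conditions are
\[
\E\psi_i(g)=p_i,\qquad\E[g\,\psi_i(g)]=p_iy_i
\]
for $i\ge2$. They also hold for $i=1$, because $\sum_i\psi_i=\sum_i\pi_i=1$.

Let $\mu_i$ have density $\psi_i/p_i$ with respect to $\mathcal N(0,I)$. Then $\mu_i$ has mean $y_i$, and $\sum_ip_i\mu_i=\mathcal N(0,I)$. Each $\psi_i$ is log-concave. By Caffarelli's theorem, $\mu_i$ is the law of $\nabla\varphi_i(g)$, where $0\preceq\nabla^2\varphi_i\preceq I$ almost everywhere.

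Draw an index $\iota$ with law $(p_i)$ at time $0$, independently of an $n$-dimensional Brownian motion $B$, and put $Y=y_\iota$. Then $\nabla\varphi_\iota(B_1)$ is standard Gaussian. It\^o's formula for the heat extension of the Lipschitz map $\nabla\varphi_\iota$ gives
\[
\nabla\varphi_\iota(B_1)=Y+\int_0^1\Gamma\,dB,\qquad\Gamma_\tau=\E\bigl[\nabla^2\varphi_\iota(B_1)\mid\mathcal F_\tau\bigr].
\]
Thus $0\preceq\Gamma_\tau\preceq I$, and $\E\Gamma_\tau$ does not depend on $\tau$. Using $\Gamma\succeq\Gamma^2$ and the It\^o isometry,
\[
\E\Gamma_\tau\succeq\int_0^1\E\Gamma_{\tau'}^2\,d\tau'=I-\Cov(Y)\succeq\rho I .
\]
This completes the proof. \qed

\subsection{Proof of inequality \texorpdfstring{\eqref{eq:bayesprob}}{(3)}}\label{app:prob}

Put $\beta=\rho^2/6^4$. Suppose that the event $\mathcal E=\{\|T(O)-Lg\|>\Delta\}$ has probability at most $\beta$. Define an observation $O'$, with values in a disjoint union, that equals $O$ outside $\mathcal E$ and equals $g$ on $\mathcal E$.

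We claim that $O'$ $(\rho/4)$-hides $g$. Fix a unit vector $v$, let $\phi=\langle v,g\rangle$, and write $\E[\phi\mid O']=h(O')$. With $\omega=\beta^{-1/4}$,
\begin{align*}
\sqrt\rho&\le\|\phi-[h(O)]_\omega\|_{L_2}\\
&\le\|\phi-[\phi]_\omega\|_{L_2}+\|[\phi]_\omega-[h(O')]_\omega\|_{L_2}+\|[h(O')]_\omega-[h(O)]_\omega\|_{L_2}\\
&\le\omega^{-1}+\|\phi-h(O')\|_{L_2}+2\omega\sqrt\beta .
\end{align*}
The first and last terms sum to $3\beta^{1/4}=\sqrt\rho/2$, which proves the claim.

Some function of $O'$ is always within distance $\Delta$ of $Lg$. By convexity it is also within $\Delta$ of $L\,\E[g\mid O']$, so $\E\|g-\E[g\mid O']\|_L\le2\Delta$. Inequality \eqref{eq:bayes} for $O'$ now gives
\[
\Delta\ge\frac{c_1\rho^4\,\ell}{512\sqrt{\log(k+1)}} .
\]
Hence \eqref{eq:bayesprob} holds with $c_2=c_1/1024$. \qed

\end{document}
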